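# Location Routing Problems on Trees: A Counterexample and a Totally Unimodular Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Aráoz, Fernández and Rueda, which asserts that their directed formulation for location/routing on a tree has a totally unimodular matrix. The theorem is false as stated. On a tree with at least two vertices, the matrix is totally unimodular if and only if every vertex must be visited. A star with three leaves shows that the integrality property also fails in general. We give a short proof of a corrected theorem that covers all instances: with $n$ vertices and $p$ facilities, the convex hull of the integer solutions is a linear image of a flow polytope with $\mathcal O(pn^2)$ variables and a totally unimodular matrix. The same three-case rule used in that proof solves the general problem in $\mathcal O(np)$ arithmetic operations.

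## 1 Introduction

A location/routing problem (LRP) asks for a set of facilities together with closed routes that serve a given demand from them. On a tree, a route runs twice along each edge of a subtree, so the task is to choose a forest and the facilities in it. Aráoz, Fernández and Rueda [2] model this task with a directed formulation, called $LR$. Their main result [2, Theorem 2] states that its matrix is totally unimodular (TU), even when some vertices need not be visited. They deduce that its linear relaxation solves the problem.

**That statement is false, so it cannot be proved at full strength.** In the first part of this paper we determine exactly when it holds. One vertex without demand creates a $2\times2$ submatrix of determinant 2, so only the special case in [2, Theorem 1] survives. We also show that no linear program in which $p$ enters only the right-hand side, affinely, can be exact for all $p$ on a star with three demand leaves. We know of no earlier correction. All references to [2] are to the version listed in the bibliography.

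In the second part we recover total unimodularity and integrality for all demand sets, using a different and larger matrix. The proof consists of a three-line table and one induction, with no analysis of subsets of rows. The table also gives an $\mathcal O(np)$ algorithm for the general problem. The bounds stated in [2] are $\mathcal O(np^2)$ without set-up costs, and $\mathcal O(pn^2)$ with set-up costs when the demand consists of all the vertices.

The methods of the second part are known. Polynomial algorithms for related problems on trees appear in [9, 10]. Turning a recursion into a flow formulation is standard [4], and general results on integral extended formulations for recursions and for graphs of bounded treewidth are given in [7, 5]. The closest precedent for our construction is the heavy-light recursion of Kumabe, Maehara and Sin'ya [6], which extends [3]. The idea of making a tree recursion sequential by repeating only the smaller subtree is theirs. None of these results is assumed below.

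Section 2 defines the problem and recalls $LR$. Section 3 contains the counterexample and the corrected theorem. Section 4 gives the algorithm, and Section 5 concludes.

## 2 Preliminaries

We use two textbook facts.

- The node-arc incidence matrix of a directed multigraph is TU, and so is the vertex-edge incidence matrix of a bipartite multigraph [8, Section 19.3].
- In an acyclic network, a nonnegative source-sink flow of value one is a convex combination of incidence vectors of source-sink paths [1, Section 3.5].

For a vector $g$ and an index set $S$, we write $g(S)=\sum_{i\in S}g_i$.

### 2.1 The problem on a tree $T$

Let $T=(V,E)$ be a tree with $n\ge2$ vertices, demand vertices $D\subseteq V$ and demand edges $R\subseteq E$. Let $V(R)$ be the set of end-vertices of the edges of $R$, and put
$$L=D\cup V(R),\qquad D_0=D\setminus V(R).$$
The vertices of $L$ must be visited, and they are the possible facility sites. We are given edge costs $c\ge0$, set-up costs $f\ge0$ on $L$, and an integer $p$ with $1\le p\le|L|$.

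**Definition 1** A *feasible solution* to $(T,f,c,p,D,R)$ is a pair $(O,F)$ with $O\subseteq L$, $|O|=p$ and $R\subseteq F\subseteq E$, such that every component of $(V,F)$ containing an edge or a vertex of $L$ meets $O$. The problem is to minimize $f(O)+c(F)$.

### 2.2 The directed formulation

Let $A$ contain both orientations of every edge. Let $\delta^-(v)$ and $\delta^+(v)$ be the sets of arcs entering and leaving $v$. Formulation $LR$ of [2] has variables $x\in\{0,1\}^A$ and $y\in\{0,1\}^L$:

$$
\begin{aligned}
\min\ & \textstyle\sum_{i\in L}f_iy_i+\sum_{(u,v)\in A}c_{uv}x_{uv} && &&\text{(1a)}\\
\text{s.t. }& y(L)=p && &&\text{(1b)}\\
& y_v+x(\delta^-(v))=1 && v\in D_0 &&\text{(1c)}\\
& y_v+x(\delta^-(v))\ge1 && v\in V(R) &&\text{(1d)}\\
& x(\delta^-(v))-x_{vw}\ge0 && v\in V\setminus L,\ (v,w)\in\delta^+(v) &&\text{(1e)}\\
& x_{uv}+x_{vu}\le1 && uv\in E\setminus R &&\text{(1f)}\\
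& x_{uv}+x_{vu}=1 && uv\in R. &&\text{(1g)}
\end{aligned}
$$

Let $X$ be the set of its binary solutions. For completeness we check that $X$ models the problem correctly.

**Lemma 1** *Every point of $X$ defines a feasible solution of the same cost, and some optimal solution arises in this way.*

**Proof:** Given $(x,y)\in X$, let $O$ be the support of $y$ and let $F$ be the set of edges carrying an arc. By (1f), the costs agree and each component of $(V,F)$ is an oriented tree. Each component therefore has a vertex that no arc enters. By (1c)–(1e), that vertex is in $O$ or is an isolated vertex outside $L$. Together with (1b) and (1g), this gives feasibility.

Conversely, take an optimal $(O,F)$ with $|F|$ minimum. Orient each component that has an edge away from one of its facilities. The only constraint that could fail is (1c), at a facility $v\in D_0$ entered by an arc. The edge of this arc is not in $R$, and deleting it leaves a facility on both sides at no greater cost. This contradicts the choice of $F$. ∎

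## 3 Polyhedral representations for $(T,f,c,p,D,R)$

### 3.1 The original formulation

**Theorem 1** *The matrix of constraints (1b)–(1g) is TU if and only if $L=V$.*

**Proof:** Suppose $L=V$. There are no rows (1e), and each column has exactly two nonzero entries, both equal to 1. One lies in rows (1c)–(1d), and the other in rows (1b), (1f), (1g). The matrix is thus the incidence matrix of a bipartite multigraph. (This is the argument of [2, Theorem 1].)

Suppose instead that $s\in V\setminus L$, and let $a$ be a neighbor of $s$. Then $sa\notin R$. Take row (1e) for the arc $(s,a)$ and row (1f) for the edge $sa$. In the columns $x_{as},x_{sa}$ they give
$$\det\begin{pmatrix}1&-1\\1&1\end{pmatrix}=2.\qquad∎$$

**Remark 1** The proof in [2] describes a two-coloring of all the rows and asserts that every subset of rows can be colored similarly. This fails for the two rows above, since both their sum and their difference have an entry $\pm2$. The submatrix occurs in Table 1 of [2], in the columns $A1$ and $1A$.

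A system can be integral without being TU. The next example excludes this possibility too.

**Proposition 1** *Let $T$ be the star with center $s$ and leaves $D=\{1,2,3\}$, with $R=\emptyset$, $f=0$ and unit edge costs.*

*(a) For $p=2$, the linear relaxation of $LR$ has a fractional vertex.*

*(b) No linear program $\min\{g^\top z: Bz\ge b+p\,b'\}$, with $g,B,b,b'$ independent of $p$, has the optimal value of the problem for each of $p=1,2,3$.*

**Proof:** With one facility, all three edges are needed. With two, the remaining leaf must be joined to another leaf, which takes two edges. With three, no edge is needed. So the optimal values are $3,2,0$.

(a) The point
$$y_1=1,\qquad y_2=y_3=x_{1s}=x_{s2}=x_{s3}=\tfrac12,$$
with all other variables zero, satisfies (1b)–(1g) for $p=2$. It costs $3/2$, whereas every point of $X$ costs at least 2 by Lemma 1.

(b) In such a program, the midpoint of optimal solutions for $p=1$ and $p=3$ would be feasible for $p=2$, with cost $3/2<2$. ∎

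In particular, adding variables and constraints that do not depend on $p$ cannot repair $LR$.

### 3.2 A totally unimodular formulation for the general case

A *piece* is a subtree $H$ of $T$ with a root $u$, such that no vertex of $H$ other than $u$ is incident with an edge outside $H$. We write $|H|$ for its number of vertices. The tree $T$, with any root, is a piece. If $|H|>1$, deleting an edge $uv$ of $H$ at the root *splits* $H$ into two pieces $H_u$ and $H_v$, rooted at $u$ and $v$. Fix a recursive splitting of $T$ into single vertices.

An *assignment on $H$* gives binary values to the variables of the vertices and edges of $H$. All other variables are read as zero, as is $y_w$ for $w\notin L$. Put $\sigma(w)=y_w+x(\delta^-(w))$, and give each vertex $w$ of $H$ a *label*:

- **2** (served), if $\sigma(w)\ge1$;
- **1** (waiting), if $\sigma(w)=0$ and either $w\in L$ or $x(\delta^+(w))\ge1$;
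- **0** (idle), otherwise.

For $H=T$, constraints (1c)–(1e) say exactly that $\sigma\le1$ on $D_0$ and that no vertex has label 1.

Call an assignment on $H$ a *partial solution* if it satisfies (1f)–(1g) on the edges of $H$, has $\sigma\le1$ on $D_0$, and gives label 1 to no vertex except possibly the root. Its label is that of the root. Thus $X$ consists of the partial solutions on $T$ with label 0 or 2 and with $y(L)=p$.

**Lemma 2** *Let $H$ split into $H_u$ and $H_v$. The partial solutions on $H$ are obtained, each exactly once, by choosing a partial solution on $H_u$, of label $\alpha$, a partial solution on $H_v$, of label $\beta$, and one allowed move from this table.*

| Move on the edge $uv$ | Allowed when | Resulting label |
|---|---|---|
| use neither arc | $uv\notin R$ and $\beta\ne1$ | $\alpha$ |
| set $x_{uv}=1$ | $v\notin D_0$ or $\beta\ne2$ | $\max\{\alpha,1\}$ |
| set $x_{vu}=1$ | $\beta=2$ and ($u\notin D_0$ or $\alpha\ne2$) | $2$ |

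**Proof:** The variables of the edge $uv$ affect only the labels of $u$ and $v$. Hence a partial solution on $H$ restricts to partial solutions on both pieces. By (1f)–(1g), the three moves are the only possibilities, and the first requires $uv\notin R$.

Adding an arc raises the label of its tail to 1 if it was 0. It also increases $\sigma$ by one at its head, whose label becomes 2. This gives the last column. The remaining conditions in the middle column say precisely that $v$ does not end with label 1 and that $\sigma\le1$ still holds on $D_0$. ∎

We now turn the table into a network. To avoid confusion with $V$ and $A$, we call its elements *nodes* and *links*. Parallel links are allowed.

**Theorem 2** *For every instance $(T,f,c,p,D,R)$ one can construct, in polynomial time, an acyclic network with at most $11(p+1)n^2$ links such that $\operatorname{conv}(X)$ is a linear image of the polytope of its unit source-sink flows. This flow polytope has a TU constraint matrix, and its vertices are mapped onto $X$.*

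**Proof:** For each piece $H$ in the splitting we build an acyclic network $N(H)$. It has a source and three terminals $t_0,t_1,t_2$, which have no outgoing links. Some links are *marked* with a variable of $LR$. We maintain the following property.

> The paths from the source to $t_\gamma$ correspond bijectively to the partial solutions on $H$ of label $\gamma$. The marks on a path list, once each, the variables equal to 1.

*Construction.* Let $H$ be a single vertex $u$. If $u\notin L$, draw an unmarked link from the source to $t_0$. If $u\in L$, draw an unmarked link from the source to $t_1$ and a link marked $y_u$ from the source to $t_2$.

Otherwise, write $\{H_u,H_v\}=\{H',H''\}$ with $|H'|\ge|H''|$. Take $N(H')$, and identify each of its three terminals with the source of a new copy of $N(H'')$. The nine terminals of these copies represent the nine pairs of labels $(\alpha,\beta)$. Add three new terminals $t_0,t_1,t_2$. For each pair and each move allowed for it, draw a link from the node of that pair to the new terminal of the resulting label. Mark the link with the variable that the move sets to 1, if any. The property follows from Lemma 2.

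*Size.* Let $m(H)$ be the number of links of $N(H)$ plus 9. For a single vertex, $m(H)\le11$. A split adds at most 27 links for moves, so by induction
$$m(H)\le m(H')+3m(H'')\le11\left(|H'|^2+3|H''|^2\right)\le11\left(|H'|+|H''|\right)^2=11|H|^2.$$
The last inequality holds because $|H''|\le|H'|$.

*Counting facilities.* Replace each node $a$ of $N(T)$ by nodes $(a,0),\dots,(a,p)$. A link $a\to a'$ marked with a $y$-variable becomes the links $(a,q)\to(a',q+1)$ for $0\le q<p$. Any other link becomes the links $(a,q)\to(a',q)$ for $0\le q\le p$. Marks are kept. The new source is copy 0 of the old source, and the sink is obtained by identifying $(t_0,p)$ with $(t_2,p)$. This network is acyclic and has at most $11(p+1)n^2$ links. Its source-sink paths correspond bijectively to the points of $X$.

*Projection.* The unit flows $z\ge0$ are defined by the conservation equations, whose matrix is a node-arc incidence matrix and hence TU. Define a linear map $\pi$ by setting each variable of $LR$ equal to the total flow on the links marked with it. The flow polytope is the convex hull of the paths, and $\pi$ sends each path to its point of $X$. Its image is therefore $\operatorname{conv}(X)$. ∎

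**Corollary 1** *Every instance $(T,f,c,p,D,R)$ can be solved by a linear program with $\mathcal O(pn^2)$ variables and a TU matrix.*

**Proof:** Give each marked link the coefficient of its mark in (1a), and give the other links cost zero. By Theorem 2 and Lemma 1, an optimal vertex of the flow polytope yields an optimal solution. ∎

**Remark 2** The variables of this program are the flows. The equations $(x,y)=\pi(z)$ only serve to read off the solution, and they are not part of the TU matrix. The network itself depends on $p$, in agreement with Proposition 1(b).

## 4 Solution algorithm

When only an optimal solution is wanted, Lemma 2 can be applied without copying pieces. For $0\le q\le\min\{p,|H|\}$, let $Z(H,q,\gamma)$ be the least cost of a partial solution on $H$ with $q$ open facilities and label $\gamma$. It is $\infty$ if there is no such solution.

**Algorithm 1**

0. For $u\notin L$, set $Z(\{u\},0,0)=0$. For $u\in L$, set $Z(\{u\},0,1)=0$ and $Z(\{u\},1,2)=f_u$. All other values for single vertices are $\infty$.
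1. Process the splits from the bottom up, computing
$$Z(H,q,\gamma)=\min\left\{Z(H_u,q_1,\alpha)+Z(H_v,q_2,\beta)+c_{uv}(x_{uv}+x_{vu})\right\}.$$
The minimum runs over $q_1+q_2=q$, all labels $\alpha,\beta$, and all allowed moves with resulting label $\gamma$.
2. Return $\min\{Z(T,p,0),Z(T,p,2)\}$, and trace back the minimizers to obtain a solution.

The count below is a folklore argument for recursions on trees. A bound of this kind is also used in [9].

**Proposition 2** *Algorithm 1 solves $(T,f,c,p,D,R)$ in $\mathcal O(np)$ arithmetic operations and comparisons.*

**Proof:** Correctness follows from Lemmas 1 and 2. A split takes $\mathcal O(k_uk_v)$ operations, where $k_u=\min\{p,|H_u|\}$ and $k_v=\min\{p,|H_v|\}$.

List the vertices recursively, placing $H_u$ immediately before $H_v$ at every split. Then $k_uk_v$ counts the pairs formed by one of the last $k_u$ vertices of $H_u$ and one of the first $k_v$ vertices of $H_v$. The positions of two such vertices differ by less than $2p$, and each pair of vertices is separated by only one split. So the sum of $k_uk_v$ over all splits is at most $2np$. ∎

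## 5 Conclusions

The total unimodularity theorem of [2] holds exactly when all vertices must be visited. With one non-demand vertex, the optimal value can already be non-convex in $p$, and the linear relaxation of $LR$ can fail to solve the problem. The intended conclusions survive after a change of variables: every instance has an integral formulation of polynomial size with a TU matrix, and can be solved in $\mathcal O(np)$ operations. We have not obtained a description of $\operatorname{conv}(X)$ by explicit inequalities in the original variables when $L\ne V$.
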